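# Recursive K-means on Positive-Definite Matrices: Cycling and Undecidable Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho, Cheng, Salehian and Vemuri accelerate K-means on $\mathbf P_n$, the manifold of $n\times n$ symmetric positive-definite matrices, by moving a center along one geodesic for each sample that enters or leaves its cluster. We ask whether this algorithm terminates when it is run in exact arithmetic from a given initial partition. With exact Karcher means, K-means on $N$ samples stops within $K^N$ iterations. We show that the recursive version can cycle forever on $2\times2$ matrices with $K=9$, moving one sample per iteration. With $K=13$ and samples processed in index order, it cycles on a non-empty open set of $2\times 2$ inputs. Finally, for $K=12$ and one fixed, large choice of $n$ and $N$, it is undecidable whether the algorithm stops on an input with algebraic entries. These are worst-case results, and the matrices we construct are extremely ill-conditioned.

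## 1 Introduction

Lloyd's K-means algorithm [5] alternately assigns each sample to its nearest center and replaces each center by the mean of its cluster. The sum of squared distances decreases, so no partition is repeated and the algorithm stops. The means need not be recomputed from scratch. If a cluster has $m$ members and mean $\mathbf C$, adding or removing a sample $\mathbf X$ gives the mean

$$\mathbf C+\frac{\mathbf X-\mathbf C}{m+1}\qquad\text{or}\qquad \mathbf C-\frac{\mathbf X-\mathbf C}{m-1}. \tag{1}$$

On $\mathbf P_n$ the same termination argument applies to the Karcher mean, the minimizer of the sum of squared Riemannian distances. That mean is expensive to compute. Ho et al. [3, Section 5.3] therefore replace the straight lines in Equation 1 by geodesics, and report large savings with similar accuracy. A center now depends on the history of its cluster as well as on its members. Does the algorithm still stop?

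*We show that it need not stop, even for $2\times 2$ matrices, and that for large enough matrices no algorithm can decide whether it stops.* Curvature plays two roles in the proof. It lets a center run away from the samples it has just absorbed, which sustains a periodic motion. It also lets a center store an arbitrarily large integer.

The earlier convergence theory of the recursive mean concerns additions only. It includes the laws of large numbers of Sturm [10], Ho et al. [3] and Pischke [8], and Holbrook's deterministic theorem [4]. For Euclidean K-means, Arthur and Vassilvitskii [1] proved a superpolynomial lower bound on the number of iterations, and Vattani [11] proved an exponential one in the plane. Roughgarden and Wang [9] showed that predicting the output is PSPACE-complete. All these K-means results concern an algorithm with finitely many states. To our knowledge, termination of the recursive version has not been studied.

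We borrow two devices. Holding a center in place by a heavily repeated sample is familiar from K-means lower bounds such as [11]. Driving a symmetric threshold network by a clock, with weights on decreasing scales, is an idea used by Orponen [7] for Hopfield networks.

Section 2 collects the geometry we need. Section 3 states the algorithm and three theorems, and Section 4 proves them.

## 2 Preliminaries

We use [2] as a general reference. The affine-invariant distance and the geodesics of $\mathbf P_n$ are

$$\mathbf d^2(\mathbf A,\mathbf B)=\mathbf{Tr}\big(\mathbf{Log}^2(\mathbf A^{-1}\mathbf B)\big),\qquad \mathbf A\,\#_\lambda\,\mathbf B=\mathbf A^{\frac12}(\mathbf A^{-\frac12}\mathbf B\mathbf A^{-\frac12})^{\lambda}\mathbf A^{\frac12}.$$

For $\lambda>0$, the dilation $\mathbf C\mapsto\mathbf X\,\#_\lambda\,\mathbf C$ is a diffeomorphism. Its inverse is the dilation with factor $1/\lambda$.

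We divide all distances by $\sqrt2$, which does not affect the algorithm. The matrices of determinant one in $\mathbf P_2$ then form the hyperbolic plane $\mathbb H$ of curvature $-1$, and $\mathbf P_2=\mathbb H\times\mathbb R$. Appending positive diagonal entries embeds $\mathbb H\times\mathbb R^D$ in $\mathbf P_{D+1}$ as a totally geodesic submanifold. Dilations act on the two factors separately.

At a point at distance $r$ from $x\in\mathbb H$, the dilation about $x$ has derivative

$$\operatorname{diag}\Big(\lambda,\ \frac{\sinh\lambda r}{\sinh r}\Big) \tag{2}$$

in orthonormal frames along and normal to the geodesic through $x$. At $r=0$ the second entry is $\lambda$.

We use the upper half-plane with base point $o=i$. An ideal point $\xi$ has the $1$-Lipschitz Busemann function $b_\xi(z)=\lim_{x\to\xi}[\mathbf d(z,x)-\mathbf d(o,x)]$. Let $\varphi_\xi^\ell$ move every point a signed distance $\ell$ towards $\xi$. Its derivative is $\operatorname{diag}(1,e^{-\ell})$ in frames along and normal to the motion. For real $\xi$ and $z=\xi+u+iy$,

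$$b_\xi(z)=\log\frac{u^2+y^2}{y(1+\xi^2)},\qquad \varphi_\xi^{-\ell}(z)=\xi+\frac{u^2+y^2}{u^2+e^{-2\ell}y^2}\,\big(u+ie^{-\ell}y\big). \tag{3}$$

## 3 Algorithm and Theorems

**Recursive K-means** The input is a list $\mathbf X_1,\dots,\mathbf X_N\in\mathbf P_n$, with repetitions allowed, and a partition of the indices into $K$ non-empty clusters. For a cluster with $m$ members and center $\mathbf C$, the two updates are

$$\text{add }\mathbf X:\ \ \mathbf C\leftarrow\mathbf C\,\#_{1/(m+1)}\,\mathbf X,\qquad\quad \text{remove }\mathbf X:\ \ \mathbf C\leftarrow\mathbf C\,\#_{-1/(m-1)}\,\mathbf X. \tag{4}$$

Each initial center is computed by starting from the cluster's first member and adding the others in index order. In an iteration, every sample first finds its nearest center. The samples whose assignment changes are then processed one at a time, each being removed from its old cluster and added to its new one. The algorithm stops when no sample moves.

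The description in [3] leaves the weights implicit. Those in Equation 4 are the ones that reproduce Equation 1. Both updates are dilations about $\mathbf X$, and they undo each other when performed consecutively. In all our examples the nearest center is unique and no cluster becomes empty.

**Theorem 1** (Cycling). *For every $n\ge2$ there is an input in $\mathbf P_n$ with $K=9$ such that the initial centers are the exact Karcher means, exactly one sample moves in each iteration, and the partition and centers return to their initial values after $16$ iterations.*

**Theorem 2** (Stable Cycling). *Suppose that moving samples are processed in index order. There are an integer $N$, an initial partition into $13$ clusters, and a non-empty open subset of $(\mathbf P_2)^N$ on which recursive K-means never stops.*

Thus cycling also occurs for distinct matrices with rational entries. For this $N$ and this partition, it has positive probability under any everywhere positive sampling density.

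**Theorem 3** (Undecidability). *There are integers $n,N$, an initial partition into $12$ clusters, and a computable sequence of inputs in $(\mathbf P_n)^N$ with real algebraic entries, indexed by $\mu\in\mathbb N$, such that the set of $\mu$ for which recursive K-means stops is undecidable. These runs do not depend on the order in which moving samples are processed.*

Since there are no ties, any finite part of these runs can be computed. Hence no computable function of the input bounds the length of the runs that do stop, although $n$, $N$ and $K$ are fixed.

We remark that [3, Section 4] asserts that its Master Inequality holds with equality on $\mathbf P_n$. If so, $\sum_{\mathbf X}\mathbf d^2(\mathbf X,\mathbf T)-m\,\mathbf d^2(\mathbf C,\mathbf T)$, summed over a cluster, would remain independent of $\mathbf T$ under both updates. Every center would then be a Karcher mean, and the algorithm would stop. The equality is therefore false. The inequality itself is true [10], and the law of large numbers in [3] uses only the inequality.

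## 4 Proof of the Main Theorems

We first pass to a limit in which the clusters are large and the moving samples are far away. There we construct a cycle whose verification reduces to a table of integers. We make this cycle attracting to prove Theorem 2, and use it as a clock to prove Theorem 3. All samples lie in $\mathbb H\times\mathbb R^D$.

### 4.1 Large Clusters and Distant Samples

Call a cluster *flat* if the $\mathbb H$-components of all its past and present members lie on one geodesic.

**Lemma 1.** *The $\mathbb R^D$-component of every center is the average of those of its current members. The center of a flat cluster is the Karcher mean of its current members.*

*Proof.* Both $\mathbb R^D$ and the product of a geodesic with $\mathbb R^D$ are Euclidean, so Equation 4 reduces there to Equation 1. The latter space is closed and convex, so it contains the Karcher mean of any list of its points. □

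A *limit system* consists of finitely many tokens and clusters. A *token* is a triple $T=(\xi,\ell,\zeta)$, with $\xi$ an ideal point, $\ell\ge0$ and $\zeta\in\mathbb R^D$. Its *cost* at $(z,v)\in\mathbb H\times\mathbb R^D$ is

$$B_T(z,v)=\ell\, b_\xi(z)-\langle\zeta,v\rangle.$$

A cluster has a positive integer *weight* $w$ and an *anchor*, which is the position of its center before any token enters. When $T$ enters, the center moves by

$$(z,v)\mapsto\big(\varphi_\xi^{\ell/w}(z),\ v+\zeta/w\big). \tag{5}$$

When $T$ leaves, the inverse map is applied. In each iteration every token chooses the center of least cost.

A *realization at scale $k$* is an input built as follows. Each cluster receives $wk$ copies of its anchor, or of a point converging to the anchor as $k\to\infty$. Each token becomes one sample $\mathbf X^{(k)}=(x^{(k)},k\zeta)$. If $\ell>0$, we require $x^{(k)}\to\xi$ and $\mathbf d(o,x^{(k)})/k\to\ell$. If $\ell=0$, then $x^{(k)}$ is a point independent of $k$.

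**Lemma 2.** *As $k\to\infty$, adding or removing $\mathbf X^{(k)}$ in a cluster of size $wk+O(1)$ converges to the map (5) or its inverse, in $C^1$ on compact sets. Moreover, uniformly for $c$ in compact sets,*

$$\frac{\mathbf d^2(\mathbf X^{(k)},c)-\mathbf d^2(\mathbf X^{(k)},(o,0))}{2k}\to B_T(c).$$

*Proof.* An update moves $z$ a distance $\mathbf d(z,x^{(k)})/(wk+O(1))\to\ell/w$ towards or away from $x^{(k)}$. It changes $v$ by $\pm(k\zeta-v)/(wk+O(1))$. The derivatives converge by Equation 2. For the last claim, factor the difference of squares in $\mathbb H$, and use $|k\zeta-v|^2-|k\zeta|^2=-2k\langle\zeta,v\rangle+|v|^2$. □

Call a state *strict* if every token has a unique cheapest center and every anchor is strictly nearest to its own center. By Lemma 2, a finite run through strict states is reproduced, move for move, at all large scales $k$.

### 4.2 The Basic Cycle

Put $(a_1,\dots,a_4)=(1,2,2,2)$ and $(q_1,\dots,q_4)=(1,3,5,9)$. The following table defines $p_t$ and $Y_t$ for $t$ modulo $16$, and lists $\psi_j(t)=2|p_t-q_j|-Y_t$.

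| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $p_t$ | 0 | 1 | 3 | 5 | 7 | 8 | 10 | 12 | 14 | 13 | 11 | 9 | 7 | 6 | 4 | 2 |
| $Y_t$ | 0 | 1 | 3 | 5 | 7 | 6 | 4 | 2 | 0 | −1 | −3 | −5 | −7 | −6 | −4 | −2 |
| $\psi_1$ | **2** | **−1** | **1** | **3** | 5 | 8 | 14 | 20 | 26 | 25 | 23 | 21 | 19 | 16 | 10 | 4 |
| $\psi_2$ | 6 | **3** | **−3** | **−1** | **1** | 4 | 10 | 16 | 22 | 21 | 19 | 17 | 15 | 12 | 6 | 4 |
| $\psi_3$ | 10 | 7 | **1** | **−5** | **−3** | **0** | 6 | 12 | 18 | 17 | 15 | 13 | 11 | 8 | 6 | 8 |
| $\psi_4$ | 18 | 15 | 9 | **3** | **−3** | **−4** | **−2** | 4 | 10 | 9 | 7 | 5 | 11 | 12 | 14 | 16 |

The property we need is

$$\psi_j(t)\le3\ \text{ for } j-1\le t\le j+2,\qquad \psi_j(t)\ge4\ \text{ otherwise.} \tag{6}$$

Let $\Lambda$ be large and let $\tau\in[\frac12,2]$. The parameter $\tau$ matters only in Section 4.3, and all estimates as $\Lambda\to\infty$ are uniform in it. With $y_t=e^{-\Lambda p_t}$, set

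$$z_0=i,\quad z_1=y_1(1+i),\quad z_2=y_2(\tau+i),\quad z_3=y_3(1+i),\quad z_4=iy_4.$$

For $1\le j\le4$, let $\ell_j=\mathbf d(z_{j-1},z_j)=a_j\Lambda+O(1)$, and let $\xi_j$ be the endpoint of the ray from $z_{j-1}$ through $z_j$. Continue the path by

$$z_{4+j}=\varphi_{\xi_j}^{-\ell_j}(z_{3+j}).$$

Let $\sigma$ be the rotation by $\pi$ about the midpoint of $z_0$ and $z_8$. Setting $z_{t+8}=\sigma z_t$ gives a closed polygon with $16$ sides. Finally, put $x_*=\operatorname{Re}z_8$ and $\gamma(p)=x_*+ie^{-\Lambda p}$.

**Proposition 1.** *For all $t$ and $j$ we have $\mathbf d(z_t,\gamma(p_t))=O(1)$ and*

$$b_{\xi_j}(z_t)=\Lambda\big(|p_t-q_j|-q_j\big)+O(1).$$

*Proof.* The geodesic through $z_{j-1}$ and $z_j$ is a semicircle of radius $r_j\ge y_{j-1}$, and $|\xi_j-\operatorname{Re}z_j|\asymp y_j^2/r_j$. For $j\le3$ this gives $\xi_j\asymp y_j$. For $j=4$ we have $r_4\sim y_3$, so $|\xi_4|\asymp y_4^2/y_3$. In every case

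$$|\xi_j|\asymp e^{-\Lambda q_j}.$$

Apply Equation 3 to the steps from $z_4$ to $z_8$. Inductively, $\operatorname{Im}z_t\asymp y_t$ and $\operatorname{Re}z_t=O(e^{-13\Lambda})$. Indeed, the $j$th step then has $|u|\asymp e^{-\Lambda q_j}$, so the four ratios $y/|u|$ have orders

$$e^{-6\Lambda},\quad e^{-5\Lambda},\quad e^{-5\Lambda},\quad e^{-3\Lambda}. \tag{7}$$

The step multiplies the height by $(1+o(1))e^{-\ell_j}$ and changes the real part by $O(y^2/|u|)=O(e^{-13\Lambda})$.

Thus $|\operatorname{Re}z_t-x_*|=O(y_t)$ for $0\le t\le 7$, and trivially for $t=8$. This proves the first claim for those $t$. The geodesics $\sigma\gamma(p)$ and $\gamma(14-p)$ are $O(1)$ apart at $p=0$ and $p=14$. By convexity they are $O(1)$ apart in between, which covers the other $t$.

Since $|x_*-\xi_j|\asymp e^{-\Lambda q_j}$, Equation 3 gives $b_{\xi_j}(\gamma(p))=\Lambda(p-2\min(p,q_j))+O(1)$. The second claim follows because $b_{\xi_j}$ is $1$-Lipschitz. □

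*Proof of Theorem 1.* It suffices to treat $n=2$, so $D=1$. Take the eight tokens

$$T_j=(\xi_j,\ \ell_j,\ a_j\Lambda/\sqrt2),\qquad T_j'=(\sigma\xi_j,\ \ell_j,\ -a_j\Lambda/\sqrt2).$$

Take a central cluster $E$ of weight $1$ with anchor $(z_0,0)$. The intended schedule, modulo $16$, is that $T_j$ lies in $E$ at times $j,\dots,j+3$, and $T_j'$ lies in $E$ eight steps later. Under this schedule the center of $E$ is $c_t=(z_t,\Lambda Y_t/\sqrt2)$.

Define the normalized costs

$$\tilde B_j=\frac{2B_{T_j}}{a_j\Lambda^2}+2q_j,\qquad \tilde B_j'(z,v)=\tilde B_j(\sigma z,-v).$$

They are increasing affine functions of the costs of $T_j$ and $T'_j$. Proposition 1 gives

$$\tilde B_j(c_t)=\tilde B_j'(c_{t+8})=\psi_j(t)+O(1/\Lambda). \tag{8}$$

Give each token its own *home* cluster of weight $100$, in which it starts. Place the anchor where that token has normalized cost $7/2$. The token's presence lowers this cost by $3a_j/100+o(1)<0.1$. For large $\Lambda$, Equations 6 and 8 show that each token chooses between $E$ and its home exactly as scheduled.

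It remains to keep tokens out of other homes and to keep anchors in place. For a token $(\xi,\ell,\zeta)$, choose the home anchor $(z,v)$ in two steps. First make $\zeta v$ large. The prescribed cost then confines $z$ to a horocycle at $\xi$ on which $b_\xi$ is large. Next take $z$ far along this horocycle, towards $\xi$.

A token with a different ideal point now has arbitrarily large cost at this home. So does another token with the same ideal point, if there is one, because its $\zeta$ has the opposite sign. Choosing the anchors in turn also puts them arbitrarily far from each other and from the $c_t$. All sixteen states are then strict.

At scale $k$, let $x_j^{(k)}$ be the point at distance $k\ell_j$ from $o$ towards $\xi_j$. The first eight updates of $E$ carry $z_0$ to a point $z_8^{(k)}\to z_8$. Let $\sigma_k$ be the rotation by $\pi$ that exchanges $z_0$ and $z_8^{(k)}$. Since $\sigma_k\to\sigma$, we may realize $T_j'$ using $\sigma_kx_j^{(k)}$.

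By Lemma 2, the first sixteen iterations follow the schedule when $k$ is large. The last eight updates of the $\mathbb H$-component in $E$ are the conjugates of the first eight by $\sigma_k$. They therefore carry $\sigma_kz_0$ to $\sigma_kz_8^{(k)}=z_0$ exactly. The real component and the home centers return by Lemma 1. The same lemma shows that the initial centers are Karcher means. □

### 4.3 Making the Cycle Attracting

Let $F$ be the composition of the first eight maps $\varphi_{\xi_j}^{\pm\ell_j}$ of the cycle, followed by $\sigma$. Then $F(z_0)=z_0$ and $\det DF(z_0)=1$, and the full cycle acts on $\mathbb H$ by $F^2$. We first make the eigenvalues of $DF(z_0)$ non-real, and then reduce their modulus.

**Proposition 2.** *For every large $\Lambda$ there is $\tau\in[\frac12,2]$ with $\mathbf{Tr}\,DF(z_0)=0$.*

*Proof.* In oriented frames along the sides of the polygon,

$$DF(z_0)=R_8M_8\cdots R_1M_1,\qquad M_j=\operatorname{diag}(1,e^{-\ell_j}),\quad M_{4+j}=\operatorname{diag}(1,e^{\ell_j})\quad(1\le j\le4).$$

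Here $R_t$ is the rotation that changes frames at $z_t$. Let $\theta_t\in[0,\pi]$ be the size of the turn there.

The path reaches $z_1,z_2,z_3$ heading vertically down, up to $o(1)$. It leaves each along approximately the semicircle that ends at $0$. Hence $R_1$ and $R_3$ converge to fixed quarter turns, and

$$\cos\theta_2=\frac{1-\tau^2}{1+\tau^2}+o(1).$$

The path reaches $z_4$ vertically up to $O(y_4/y_3)$. The next four sides are vertical up to the quantities in Equation 7. Thus $\theta_4=O(e^{-2\Lambda})$ and $\theta_5,\theta_6,\theta_7=O(e^{-3\Lambda})$. The points $z_7$ and $z_9$ lie within $O(1)$ of the segment $[z_8,z_0]$, at distance at least $\Lambda-O(1)$ from $z_8$. Thus $\theta_8=\pi-O(e^{-\Lambda})$.

By cyclicity, the trace equals $e^{\ell_1+\dots+\ell_4}\,\mathbf{Tr}(Z_1Z_2Z_3)$, where the factors satisfy the following estimates.

- $Z_1=e^{-(\ell_1+\dots+\ell_4)}M_8R_7M_7R_6M_6R_5M_5R_4M_4$ has first row $O(e^{-5\Lambda})$ and second row $e^{-\ell_4}\big(O(1),\,1+o(1)\big)$.
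- $Z_2=R_3M_3R_2M_2R_1$ equals $\pm\operatorname{diag}(0,\cos\theta_2)+o(1)$, with a fixed sign.
- $Z_3=M_1R_8$ has first column $O(1)$ and second column $e^{-\ell_1}\big(O(1),\,-1+o(1)\big)^\top$.

Consequently

$$\mathbf{Tr}\,DF(z_0)=\mp e^{\ell_2+\ell_3}\Big(\frac{1-\tau^2}{1+\tau^2}+o(1)\Big).$$

The trace is continuous in $\tau$ and has opposite signs at $\frac12$ and $2$. □

*Proof of Theorem 2.* Fix a large $\Lambda$, and take $\tau$ from Proposition 2. Add two light tokens $S_r=(\eta_r,\varepsilon^2,\varepsilon)$, $r=1,2$, with $|\eta_r-x_*|\le e^{-14\Lambda}$. Choose them so that $\eta_1,\eta_2,\sigma\eta_1,\sigma\eta_2$ differ from each other and from the earlier ideal points.

The cost of $S_r$ at $E$, divided by $\varepsilon\Lambda/\sqrt2$, is $-Y_t+O(\varepsilon)$. Give $S_r$ a home where this quantity is $-5/2$. Then $S_r$ enters $E$ in the same iteration as $T_3$ and leaves in the same iteration as $T_4$. Index the samples so that $T_4,S_1,S_2,T_3$ appear in this order. Writing $+$ for adding and $-$ for removing, the first half of the cycle becomes

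$$+T_1,\ +T_2,\ +S_1,\ +S_2,\ +T_3,\ +T_4,\ -T_1,\ -T_2,\ -T_3,\ -T_4,\ -S_1,\ -S_2. \tag{9}$$

Redefine $\sigma$ using the endpoint of this sequence. Define six primed tokens by symmetry as before, indexed in the same order, and place all twelve homes as in the proof of Theorem 1. For small $\varepsilon$ this gives a strict cycle with $13$ clusters.

Realize it as before, with each unprimed token at $\mathbb H$-distance exactly $k\ell$ from $o$. The $\mathbb H$-component of the center of $E$ has return map $F_k^2$, where $F_k$ is the sequence (9) followed by $\sigma_k$. We have $F_k(z_0)=z_0$. For small $\varepsilon$ and large $k$, the derivative $DF_k(z_0)$ is close to $DF(z_0)$, so its eigenvalues are non-real.

We now compute its determinant by Equation 2. The factors $\lambda$ multiply to $1$, because the cluster returns to its original size. All the distances $r$ have order $k$. Up to an exponentially small error, $\log\det DF_k(z_0)$ is therefore the total length in $\mathbb H$ of the removal steps minus that of the addition steps.

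Consider one step for a token $(\xi,\ell,\zeta)$. Let $z$ be the end of the step at which the token belongs to $E$, and let $\nu$ be the number of other tokens in $E$. The length of the step is

$$\frac{\mathbf d(z,x^{(k)})}{k+\nu}=\ell+\frac{b_\xi(z)-\nu\ell+o(1)}k.$$

The terms $\ell$ cancel in pairs. For small $\varepsilon$, the other terms contribute as follows, up to $O(1)$.

- By Proposition 1, the Busemann functions of $T_1,\dots,T_4$ increase by $6\Lambda,5\Lambda,5\Lambda,\Lambda$ between addition and removal.
- For these tokens $\nu=0,1,4,5$ at addition and $\nu=5,4,3,2$ at removal. The terms $-\nu\ell$ contribute $(-5-6+2+6)\Lambda=-3\Lambda$.
- Equation 3 gives $b_{\eta_r}(\gamma(p))=-\Lambda p+O(1)$ for $0\le p\le14$. Each $S_r$ is added at $p=3$ and removed at $p=14$, so it contributes $-11\Lambda$.

Hence

$$\lim_{k\to\infty}k\log\det DF_k(z_0)=(17-3-22)\Lambda+O(1)<0.$$

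Fix a large $k$. The conjugate eigenvalues have modulus less than $1$, so $z_0$ is an attracting fixed point of $F_k^2$. Choose a small closed ball around $z_0$, in a norm for which $F_k^2$ is a contraction there. Make it so small that all nearest-center decisions during one period hold with a uniform margin.

Now perturb all $N$ samples slightly in $\mathbf P_2$. The initial centers change continuously. As long as the schedule is followed, the real components stay close to their old values by Lemma 1. Each home center alternates between two positions close to the old ones, because its only updates are mutually inverse. The return map in $E$ is $C^1$-close to $F_k^2$, so it maps the ball into itself. By induction, the schedule is followed forever. □

### 4.4 Simulating a Counter Machine

A two-counter program has three kinds of instructions:

- increment a counter and go to $I'$;
- if a counter is zero go to $I'$, and otherwise decrement it and go to $I''$;
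- halt.

By Minsky's theorem [6, Chapter 14], there is a fixed program for which halting from the counter values $(\mu,0)$ is undecidable. We may assume that it has a single halt instruction. Each counter will be stored in the center of one cluster.

**Lemma 3** (Counter). *Let $L$ be a geodesic through $o$, and let $x\in L\setminus\{o\}$. In a cluster of size $m$, let $W:\mathbb H\to\mathbb H$ be the effect of $+x,+o,-x,-o$. Then $+o,+x,-o,-x$ has effect $W^{-1}$. Let $\omega_0$ lie at distance $\delta$ from $o$ on the perpendicular to $L$, and put $\omega_\mu=W^\mu\omega_0$. For every small $\delta>0$ there is $\delta'<\delta$ such that $\mathbf d(o,\omega_\mu)\le\delta'$ for all $\mu\ge1$.*

*Proof.* The second sequence undoes the first step by step. The map $W$ fixes $L$ pointwise, by Equation 1, and commutes with reflection in $L$. Put $r=\mathbf d(o,x)$ and $S(u)=\sinh(u)/u$. Under $W^{-1}$, the point $o$ passes through the positions $0,\frac r{m+2},\frac r{m+1},0$ on $L$. By Equation 2, the normal derivative of $W^{-1}$ at $o$ is

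$$\rho=\frac{S\big(\frac{(m+1)r}{m+2}\big)\,S\big(\frac r{m+1}\big)}{S\big(\frac{mr}{m+1}\big)\,S\big(\frac r{m+2}\big)}.$$

Since $S$ is increasing, $\rho>1$.

Let $u$ be position along $L$ and $v$ signed distance from $L$. By smoothness and the reflection symmetry,

$$W(u,v)=\big(u+O(v^2),\ v\,(\rho^{-1}+O(|u|+|v|))\big).$$

Fix $\beta\in(\rho^{-1},1)$. For small $\delta$, induction gives $|v_\mu|\le\beta^\mu\delta$ and $|u_\mu|=O(\delta^2)$, uniformly in $\mu$. We may take $\delta'=(1+\beta)\delta/2$. □

*Proof of Theorem 3.* We describe a threshold network that runs the program, and then turn its nodes into samples.

**Step 1: The network.** Each node $i$ has a state $s_i\in\{0,1\}$ and is *active* when $s_i=1$. The network is driven by the token $T_2$ of Section 4.2. This token is active when it lies in $E$, that is, at times $2,3,4,5$ modulo $16$.

For each instruction $I$ we create *control nodes* joined by arrows. The subscript of a node is its *phase*.

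- An increment has the chain $I_0\to I_1\to\dots\to I_{15}\to I'_0$.
- A conditional has this chain and a second one, $I_0\to\bar I_1\to\dots\to\bar I_{15}\to I''_0$. We call $\bar I_1$ its *sensor*.
- The halt instruction has the arrow $I_0\to\Omega$, where $\Omega$ is a further node with no phase.

Set $J_{ij}=J_{ji}=1$ for each arrow, and $J_{ij}=J_{ji}=-1$ for each pair $\{\bar I_1,I_2\}$. All other entries of $J$ are zero. Fix $h>2\max_i\sum_j|J_{ij}|$.

We also use a delay node $\Delta$ and pulse nodes $\pi_3,\dots,\pi_{18}$, whose subscripts are read modulo $16$. Each counter has two further nodes $U$ and $V$. In an increment of that counter, $I_3,I_4$ *request* $V$, and $I_4,I_5$ request $U$. In a conditional on it, $\bar I_3,\bar I_4$ request $U$, and $\bar I_4,\bar I_5$ request $V$.

Node $i$ is to be active at time $t+1$ if $f_i>0$ at time $t$, and inactive if $f_i<0$. The table gives $f_i$, together with a *level* used in Step 2.

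| Node $i$ | Level | $f_i$ |
|---|---|---|
| $\Delta$ | 1 | $s_{T_2}-\frac12$ |
| $\pi_3$ | 2 | $s_{T_2}-s_\Delta-\frac12$ |
| $\pi_r$, $4\le r\le18$ | $r-1$ | $s_{\pi_{r-1}}-\frac12$ |
| control node of phase $r$ | 18 | $\sum_jJ_{ij}s_j-\kappa_i+hs_i-3h(1-s_{\pi_{r-1}})$ |
| $\Omega$ | 18 | $\sum_jJ_{ij}s_j-\frac12+hs_i-s_{T_2}$ |
| $U$ or $V$ | 19 | $\sum_{j\text{ requests }i}s_j-\frac12$ |

Here $\kappa_i=1$ for sensors and $\kappa_i=\frac12$ otherwise. At time $0$, only $\pi_{16}$ and the first node of the first instruction are active.

While the clock runs, $\pi_r$ is active exactly at times $t\equiv r$. A control node can therefore be active only at times congruent to its phase. When its pulse enables it, it is inactive and the active control nodes belong to the preceding phase. Activity thus moves forward along the arrows.

The only occurrence of $f_i=0$ is for a sensor $\bar I_1$ when $I_0$ is active. Suppose that the sensor then becomes active exactly when its counter is non-zero. In that case it suppresses $I_2$, and only the second chain continues. Each instruction takes $16$ steps. With $+$ and $-$ denoting activation and deactivation, an increment produces $+V,+U,-V,-U$, and a decrement produces $+U,+V,-U,-V$.

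**Step 2: A limit system.** Keep the cluster $E$ and the eight tokens of Section 4.2. There are eleven other clusters, each of weight $100$:

- seven homes, for the tokens other than $T_2$;
- a *bus*, which is the home of $T_2$;
- two counter clusters;
- one auxiliary cluster.

Each node becomes a token with $\ell=0$, which lies in the bus when inactive. When active, it lies in its counter's cluster if it is a sensor, $U$ or $V$, and in the auxiliary cluster otherwise.

Write $\mathbb R^D=\mathbb R\oplus\mathbb R^{D'}\oplus\mathbb R^{12}$, where $D'$ is the total number of tokens. Token $i$ has $\zeta=(\zeta_i,u_i,0)$. Here $\zeta_i$ is as before for the eight original tokens, and is zero for the nodes. The $u_i$ will form a basis of $\mathbb R^{D'}$. For the seven original tokens other than $T_2$, they are unit vectors orthogonal to all the others. The anchor of cluster $\alpha$ is

$$\Big(o,\ \big(0,\ g_\alpha,\ \sqrt{R^2-|g_\alpha|^2}\;e_\alpha\big)\Big), \tag{10}$$

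where the $e_\alpha$ are the standard basis of $\mathbb R^{12}$.

By choosing the $g_\alpha$, we can add an arbitrary constant to the cost of each token at each cluster. We use this to exclude every token from all but its two intended clusters. We add no constant to the original tokens' costs at $E$, and give the seven homes normalized cost $7/2$ as before. Taking $R$ large afterwards keeps every anchor in its own cluster.

Define the *preference* of a node as its cost at the bus minus its cost at its other cluster. By Equation 5, the preference of node $i$ is

$$\text{const}_i+\sum_jQ_{ij}s_j,\qquad Q_{ij}=\frac{(1+\chi_{ij})\langle u_i,u_j\rangle}{100}. \tag{11}$$

The sum runs over the nodes and $T_2$, and the constant is at our disposal. Here $\chi_{ij}=1$ if $i$ and $j$ use the same cluster when active, and $\chi_{ij}=0$ otherwise.

Give $T_2$ level $0$ and set $|u_{T_2}|=1$. Let node $i$ have level $l$, and let $j$ have level at most $l$. Set $Q_{ij}=Q_{ji}$ equal to $\varepsilon^l$ times the coefficient of $s_j$ in $f_i$. The one exception is that $Q_{ii}=\varepsilon^l/4$ when $l\ne18$. This is consistent because $J$ is symmetric.

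Equation 11 now prescribes the Gram matrix of the $u_i$. Divide each row and each column of level $l$ by $\varepsilon^{l/2}$. Entries joining different levels become $O(\sqrt\varepsilon)$. The block of level $18$ is strictly diagonally dominant by the choice of $h$, and the other blocks are positive diagonal. For small $\varepsilon$ the matrix is therefore positive definite, and the required basis exists.

Take $\text{const}_i$ to be $\varepsilon^l$ times the constant term of $f_i$. The preference of node $i$ is then $\varepsilon^l(f_i+O(\varepsilon))$, with an extra $s_i/4$ inside the bracket if $l\ne18$. It has the sign of $f_i$ whenever $f_i\ne0$ in the intended run, since then $|f_i|\ge\frac12$. For a sensor it is exactly $\varepsilon^{18}f_i$, because no node of higher level refers to a sensor.

The only nodes coupled to $T_2$ are $\Delta,\pi_3$ and $\Omega$. At times $t\equiv1$ the first two are inactive. Choose the constant for $T_2$ at the bus so that its preference for $E$ at these times is

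$$\varepsilon^{18}\big(\tfrac12-s_\Omega\big). \tag{12}$$

At a general time, its normalized preference is $3-\psi_2(t)$ up to an error below $0.1$, for large $\Lambda$ and small $\varepsilon$. The table shows that $\psi_2(t)\ne3$ for $t\not\equiv1$. The costs of the other seven original tokens change only by $O(1)$, which Equation 8 absorbs. Thus the clock follows its schedule as long as $\Omega$ is inactive.

If the halt instruction is reached at time $t_0\equiv0$, then $\Omega$ is active from time $t_0+1$ on. By Equation 12, $T_2$ never enters $E$ again. The other original tokens stay where they are at time $t_0+1$, by Equation 6. The last pulse disappears at time $t_0+3$, after which nothing moves. If the program never halts, the clock runs forever.

**Step 3: The zero test.** Realize the original tokens at scale $k$ as in Theorem 1, so that the cycle of $E$ closes exactly. Let $L$ be the geodesic through $o$ ending at $\xi_2$. Give both nodes $V$ a fixed $\mathbb H$-component $x\in L\setminus\{o\}$, and give all other nodes the component $o$.

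In the intended run, the bus, the auxiliary cluster and the homes are flat. The remaining three clusters undergo at most one update per iteration. The processing order is therefore irrelevant.

Apply Lemma 3 with $m=100k$ and a sufficiently small $\delta\le1/k$. Replace the $\mathbb H$-components of the two counter anchors by $\omega_\mu$ and $\omega_0$. Increments and decrements act by $W$ and $W^{-1}$. A sensor that enters a counter leaves in the next iteration, with no net effect. So at the start of each instruction, a counter of value $\mu'$ has its center over $\omega_{\mu'}$.

Consider the sensor $i=\bar I_1$ at the start of instruction $I$. The membership of the bus is determined by $I$. By Lemma 1, so is its center $c_I$. The counter cluster $\alpha$ contains only copies of its anchor. By Equation 10, the squared distance from the sensor's sample $\mathbf X_i$ to the center of $\alpha$ is

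$$\mathbf d^2(o,\omega_{\mu'})+k^2|u_i|^2-2k\langle u_i,g_\alpha\rangle+R^2.$$

Adjust $\langle u_i,g_\alpha\rangle$ so that this quantity minus $\mathbf d^2(\mathbf X_i,c_I)$ equals

$$\mathbf d^2(o,\omega_{\mu'})-\tfrac12(\delta^2+\delta'^2). \tag{13}$$

The two costs tie in the limit system, so the adjustment is $o(1)$ as $k\to\infty$. Because the $u_i$ form a basis, it can be made for all sensors at once, with $R$ and the other inner products fixed. By Lemma 3, the quantity (13) is positive for $\mu'=0$ and negative for $\mu'\ge1$, with a uniform margin. This is the test required in Step 1.

Every other decision is strict in the limit system. Apart from the $\mathbb H$-components of the counter centers and anchors, only finitely many states occur over all $\mu$ and all times. Those components stay within $O(1/k)$ of $o$. By Lemma 2 and induction on time, one large $k$ gives the intended run for every $\mu$. Recursive K-means then stops if and only if the program halts from $(\mu,0)$.

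**Step 4: Algebraic entries.** Apply an isometry that makes $o$ the identity matrix and $L$ the set of diagonal matrices in $\mathbb H$. Algebraic matrices are dense in $\mathbb H$, in $L$, and in the perpendicular to $L$ at $o$. Lemma 2 imposes only asymptotic conditions. We may therefore choose $x$, $\omega_0$ and the four $x_j^{(k)}$ to be algebraic, with $x_2^{(k)}\in L$.

The updates use rational matrix powers, and $\sigma_k$ has the form $\mathbf X\mapsto\mathbf M\mathbf X^{-1}\mathbf M$ with $\mathbf M$ a geodesic midpoint. Hence all $\mathbb H$-components are algebraic, and $\omega_\mu$ is computable from $\mu$.

Finally, perturb the $\mathbb R^D$-components so that the corresponding scalar factors and diagonal entries are rational. By Lemma 1 and the uniform margins, a small perturbation changes no decision. All the data other than $\omega_\mu$ are now finitely many fixed algebraic numbers, so the input is a computable function of $\mu$. □

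## 5 Conclusions

Geodesic addition and removal of samples destroy the termination guarantee of K-means. The recursive algorithm can cycle in $\mathbf P_2$, and with index-order processing it does so on an open set of inputs. In one fixed higher dimension, its termination on algebraic inputs is undecidable. An implementation therefore needs a separate stopping rule, such as switching to exact Karcher means after a bounded number of iterations.

Our constructions use exact arithmetic, chosen initial partitions and very large distances, so they do not contradict the experiments in [3]. We have not determined whether cycling can occur for well-conditioned data, or whether termination is already undecidable in $\mathbf P_2$.
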